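# An elementary proof of Wasserstein stability for nonlinear gradient flow equations via transport from a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrillo, Estrada-Rodriguez, Mikolás and Tang proved that the error functional used to learn the interaction potential of an aggregation–diffusion equation controls the 2-Wasserstein distance between the true and the learned solutions. We give an elementary proof of this result without diffusion, with linear diffusion, and with nonlinear diffusion in the whole range $m\ge 1-1/d$. In the nonlinear case we transport mass from the points of a cubic grid and enclose the image of each point in a box. The arithmetic–geometric mean inequality for the sides of these boxes replaces displacement convexity, the Monge–Ampère equation and all differentiability theory for optimal maps. The proof recovers the explicit constant of the original estimate and allows the solutions to vanish.

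## 1 Introduction

This note concerns the dependence on the potentials of solutions to the aggregation–diffusion equation
$$
\partial_t\mu=\nabla\cdot\big[\mu\nabla\big(H'(\mu)+V+W*\mu\big)\big]. \tag{1.1}
$$
Here $\mu_t$ is a probability measure on $\mathbb R^d$, the potentials $V$ and $W$ describe confinement and pair interactions, and $H$ determines the diffusion. The choices $H=0$, $H(z)=\kappa z(\log z-1)$ and $H(z)=\kappa z^m/(m-1)$ give no diffusion, linear diffusion and nonlinear diffusion. All three occur in models of swarms and cell populations.

An unknown $W$ can be estimated from an observed solution by minimizing the mean square error in the interaction force [5, 13]. Does a small error guarantee that the estimated potential reproduces the dynamics? The main theoretical result of Carrillo, Estrada-Rodriguez, Mikolás and Tang says that it does. It is announced in [5, Proposition 2.1] and made precise in [5, Propositions 3.1, 3.6 and 3.8]. Our purpose is to prove these three estimates by simpler means.

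The difficulty lies in one inequality for the nonlinear diffusion. If $(X,Y)$ is an optimal coupling of two densities $\rho$ and $\nu$, then
$$
\mathbb E\big[(X-Y)\cdot\big(\nabla H'(\rho)(X)-\nabla H'(\nu)(Y)\big)\big]\ge0. \tag{1.2}
$$
Our contribution is a proof of (1.2) in which no transport map is differentiated. We move the mass that $\rho$ gives to each cube of a grid to the centre of that cube, and transport the result optimally to $\nu$. The images of two neighbouring centres are separated by a coordinate hyperplane, so each image lies in a box. The volume of the box is bounded below by the mass it must hold, and hence so is the sum of its sides. This sum is exactly what the divergence theorem on the cubes produces. The rest of the proof is one bound on the drift, common to all three cases, followed by Grönwall's inequality.

In [5], inequality (1.2) is deduced from the work of McCann [15] and Otto [16] on displacement convexity. That route uses Brenier's theorem [4], second derivatives of the Brenier potential, and the Monge–Ampère equation. Carrillo, Gwiazda and Skrzeczkowski [6, Theorem 1.2] recently proved a more general stability estimate, taking geodesic convexity and slope bounds at the ends of geodesics as hypotheses. They observe that only the analogue of (1.2), their (1.8), is needed, and remark that they know no direct way to obtain it. The Eulerian proofs of contraction [11, 17] avoid optimal maps. They need instead a dynamic formula for the distance, and quasilinear parabolic theory to construct smooth families of solutions.

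The closest earlier argument is that of Bolley and Carrillo [3]. They prove (1.2) for smooth positive densities on a ball, without displacement convexity, by using Caffarelli's boundary regularity theorem. We keep their last step, in which two one-sided inequalities are added. The one-sided inequality, Lemma A.2 below, is also familiar from transport proofs of Sobolev inequalities [7], and we claim novelty only for its proof.

Other ideas are borrowed as well. Enclosing a cell in a box and comparing means is the device of discrete Alexandrov estimates [12] and of Hamamuki's isoperimetric inequality on lattices [10], which Petrache and Gómez [18] connected with semi-discrete transport. Cell volumes replace Jacobians in the numerical method of [2]. Our treatment of the drift and of linear diffusion is the classical coupling method of Dobrushin [8] and Sznitman [19], with the symmetrization customary for granular media equations [14].

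Section 2 fixes the notation and lists the standard facts we use. Section 3 states the three estimates, and Section 4 concludes. The proofs are in Appendix A.

## 2 The setting

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm or Lebesgue measure. For a random vector or matrix, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The space $\mathcal P^2$ of probability measures on $\mathbb R^d$ with finite second moment carries the distance $d_2(\mu,\nu)=\inf\|X-Y\|$. The infimum is over couplings, that is, pairs with $X\sim\mu$ and $Y\sim\nu$.

All potentials belong to $\mathcal W^{2,\infty}(\mathbb R^d)$, and for a potential $U$ we denote by $L_U$ the Lipschitz constant of $\nabla U$. Interaction potentials are even. This includes the radial potentials to which [5] restricts itself from its Section 2.3 onwards; see also Remark 3.6.

### 2.2 Standard facts

**(F1)** Any two measures in $\mathcal P^2$ have an optimal coupling. The support $\Gamma$ of its law is monotone: $(x'-x)\cdot(y'-y)\ge0$ for all $(x,y),(x',y')\in\Gamma$. Otherwise, exchanging the destinations of two small masses would lower the cost [20, Chapter 2].

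**(F2)** If the first measure has a density, the optimal coupling is unique in law.

This well-known fact follows from (F1). If $x'=x+se_i$ with $s>0$, monotonicity gives $y_i\le y_i'$. Along a line parallel to $e_i$, the sets $\{y_i:(x,y)\in\Gamma\}$ are therefore ordered, so only countably many contain more than one point. The exceptional $x$ form a $\sigma$-compact set, which is null by Fubini's theorem. Thus $\Gamma$ has at most one point over almost every $x$. Applying this to the average of two optimal laws shows that they coincide.

**(F3)** Let $\mu\in C([0,T],\mathcal P^2)$ solve $\partial_t\mu+\nabla\cdot(\mu v)=0$ in distributions, with $v$ Borel and $\int_0^T\|v_t\|^2_{L^2(\mu_t)}\,\mathrm dt<\infty$. Then there is a process with $X_t\sim\mu_t$ and $X_t=X_0+\int_0^tv_s(X_s)\,\mathrm ds$ for all $t$ [1, Theorem 8.2.1].

For the Lipschitz velocity fields of [5], (F3) is just the method of characteristics.

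### 2.3 The error functional

Let $\mu$ be a solution with the true potentials $(V,W)$, and $\widehat\mu$ a solution with potentials $(\widehat V,\widehat W)$. The error functional is
$$
\tilde{\mathcal E}_\infty(\widehat W)=\frac1T\int_0^T\big\|(\nabla W-\nabla\widehat W)*\mu_t\big\|^2_{L^2(\mu_t)}\,\mathrm dt .
$$
Each estimate below compares $d_2^2(\mu_t,\widehat\mu_t)$ with
$$
\mathcal R(t)=d_2^2(\mu_0,\widehat\mu_0)+2T\,\tilde{\mathcal E}_\infty(\widehat W)+2\int_0^t\|\nabla V-\nabla\widehat V\|^2_{L^2(\mu_s)}\,\mathrm ds .
$$
The basic growth rate is $\Lambda=1+2L_{\widehat V}+2L_{\widehat W}$. Since $2L\le\frac12+2L^2$,
$$
\Lambda\le2\big(1+L_{\widehat V}^2+L_{\widehat W}^2\big). \tag{2.1}
$$

## 3 Stability estimates

We take the three cases in increasing order of difficulty. Throughout,
$$
b_t=\nabla V+\nabla W*\mu_t,\qquad \widehat b_t=\nabla\widehat V+\nabla\widehat W*\widehat\mu_t .
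$$

### 3.1 No diffusion

**Proposition 3.1.** *Let $\mu,\widehat\mu\in C([0,T],\mathcal P^2)$ be weak solutions of $\partial_t\mu=\nabla\cdot(\mu b)$ and $\partial_t\widehat\mu=\nabla\cdot(\widehat\mu\,\widehat b)$. Then, for all $t\in[0,T]$,*
$$
d_2^2(\mu_t,\widehat\mu_t)\le e^{\Lambda t}\,\mathcal R(t).
$$

The proof is in Appendix A.1. This contains [5, Proposition 3.1 and Remark 3.2], with no assumption on the supports of the potentials.

### 3.2 Linear diffusion

Let $K:\mathbb R^d\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{d\times d}$ be bounded and Lipschitz, and consider
$$
\partial_t\mu=\nabla\cdot(\mu b)+\sum_{i,j=1}^d\partial^2_{ij}\Big[\big(\sigma(K*\mu)^\top\sigma(K*\mu)\big)_{ij}\,\mu\Big]. \tag{3.1}
$$
As in [5], a weak solution is identified with the law of the solution of
$$
\mathrm dX_t=-b_t(X_t)\,\mathrm dt+\sqrt2\,\sigma(K*\mu_t(X_t))^\top\mathrm dB_t, \tag{3.2}
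$$
where $B$ is a Brownian motion independent of $X_0\sim\mu_0$. This loses no generality. For bounded coefficients, every weakly continuous probability solution of a Fokker–Planck equation is the family of marginals of a weak solution of the associated stochastic equation [9, Theorem 2.6].

**Proposition 3.2.** *Let $\mu,\widehat\mu\in C([0,T],\mathcal P^2)$ solve (3.1) with data $(V,W,\sigma,K)$ and $(\widehat V,\widehat W,\widehat\sigma,\widehat K)$ as above. Put $\Lambda'=\Lambda+12\operatorname{Lip}(\widehat\sigma)^2\operatorname{Lip}(\widehat K)^2$. Then, for all $t\in[0,T]$,*
$$
d_2^2(\mu_t,\widehat\mu_t)\le e^{\Lambda't}\Big(\mathcal R(t)+6t\|\sigma-\widehat\sigma\|_\infty^2+6\operatorname{Lip}(\widehat\sigma)^2\int_0^t\|(K-\widehat K)*\mu_s\|^2_{L^2(\mu_s)}\,\mathrm ds\Big).
$$

The proof is in Appendix A.2. For $V=\widehat V=0$ this is [5, Proposition 3.6] with explicit constants. The statement there names $W$ among the data on which the constant depends, but the proof there yields $L_{\widehat W}$, as ours does.

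### 3.3 Nonlinear diffusion

Let $\Omega\subseteq\mathbb R^d$ be open and convex. Let $H(z)=\kappa z^m/(m-1)$, where $\kappa>0$, $m>0$, $m\ne1$ and $m\ge1-1/d$.

Call a density $\rho\in\mathcal P^2$ on $\Omega$ *regular* if it is continuous on $\overline\Omega$, tends to zero at infinity when $\Omega$ is unbounded, and satisfies $\kappa\nabla\rho^m=\rho\,\xi$ in distributions on $\Omega$ for some $\xi\in L^2(\rho)$. We write $\xi=\nabla H'(\rho)$, in agreement with the chain rule.

**Assumption 3.3.** The curve $\rho\in C([0,T],\mathcal P^2)$ is regular at almost every time, and $\int_0^T\|\nabla H'(\rho_t)\|^2_{L^2(\rho_t)}\,\mathrm dt<\infty$. It solves (1.1) in $\Omega$ with no flux through $\partial\Omega$, meaning that its extension by zero satisfies
$$
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v_t=-\nabla H'(\rho_t)-\nabla V-\nabla W*\rho_t,
$$
in distributions on $(0,T)\times\mathbb R^d$.

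**Proposition 3.4.** *Let $\mu=\rho$ and $\widehat\mu=\widehat\rho$ satisfy Assumption 3.3 with potentials $(V,W)$ and $(\widehat V,\widehat W)$. Then, for all $t\in[0,T]$,*
$$
d_2^2(\rho_t,\widehat\rho_t)\le e^{\Lambda t}\,\mathcal R(t)\le\exp\big\{2(1+L_{\widehat V}^2+L_{\widehat W}^2)t\big\}\,\mathcal R(t).
$$

The proof is in Appendix A.3.

**Remark 3.5.** The last bound is exactly that of [5, Proposition 3.8]. The solutions there are smooth and bounded away from zero [5, Remark 3.9]. Their convex domain thus has finite volume and is bounded, and Assumption 3.3 holds. The assumption also admits unbounded domains and solutions with free boundaries. The condition $m>d/(d+2)$ of [5] is not used.

**Remark 3.6.** If the interaction potentials are not even, all three propositions hold with $\sqrt2L_{\widehat W}$ in place of $L_{\widehat W}$. In the proof of Lemma A.1 one then uses (A.2) instead of the symmetrization.

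**Remark 3.7.** The discretization bound [5, Theorem 4.5] is independent of the stability theory, but its proof can also be shortened. There $\mathbf A\mathbf c=\mathbf b$ is an $n\times n$ system, $\mathbf c$ is supported on an index set $\mathcal I$, and $\tilde{\mathbf A},\tilde{\mathbf b}$ are first-order quadratures of $\mathbf A,\mathbf b$, with entrywise errors $O(\Delta x+\Delta t)$. The columns indexed by $\mathcal I$ satisfy $s=\sigma_{\min}(\mathbf A_{\mathcal I})>0$ and $\sigma_{\min}(\tilde{\mathbf A}_{\mathcal I})\ge s/2$. On $\mathcal I$, the estimator $\widehat{\mathbf c}=\tilde{\mathbf A}_{\mathcal I}^+\tilde{\mathbf b}$ obeys
$$
\widehat{\mathbf c}-\mathbf c=\tilde{\mathbf A}_{\mathcal I}^+\big[(\tilde{\mathbf b}-\mathbf b)-(\tilde{\mathbf A}_{\mathcal I}-\mathbf A_{\mathcal I})\mathbf c\big].
$$
Since $|\mathbf c|\le|\mathbf b|/s$ and $s\le|\mathbf A|$, we get $|\widehat{\mathbf c}-\mathbf c|\lesssim\sqrt{n\,\#\mathcal I}\;s^{-2}(\Delta x+\Delta t)$ without perturbation theory for pseudo-inverses.

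## 4 Conclusion and future work

The stability estimates of [5] rest on a Lipschitz bound for the drift and on inequality (1.2). Transport from a grid reduces (1.2) to the comparison between the volume of a box and the sum of its sides. The argument uses the quadratic cost through the separation of neighbouring images by coordinate hyperplanes. We do not know whether it has a useful analogue for other costs or on curved spaces.

## Appendix A. Proofs of the stability estimates

Put
$$
\eta(t)=2\big\|(\nabla W-\nabla\widehat W)*\mu_t\big\|^2_{L^2(\mu_t)}+2\|\nabla V-\nabla\widehat V\|^2_{L^2(\mu_t)} ,
$$
so that $d_2^2(\mu_0,\widehat\mu_0)+\int_0^t\eta\le\mathcal R(t)$. If $u$ is absolutely continuous and $u(0)=d_2^2(\mu_0,\widehat\mu_0)$, Grönwall's inequality gives
$$
u'\le\Lambda u+\eta\ \text{ a.e.}\quad\Longrightarrow\quad u(t)\le e^{\Lambda t}\mathcal R(t). \tag{A.1}
$$

### A.1 Proof of Proposition 3.1

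**Lemma A.1.** *For any coupling $(X,Y)$ of $\mu_t$ and $\widehat\mu_t$, with $Z=X-Y$,*
$$
-2\,\mathbb E\big[Z\cdot(b_t(X)-\widehat b_t(Y))\big]\le\Lambda\|Z\|^2+\eta(t).
$$
*Moreover, for every Lipschitz map $F$,*
$$
\|F*\mu_t(X)-F*\widehat\mu_t(Y)\|\le\sqrt2\operatorname{Lip}(F)\,\|Z\|. \tag{A.2}
$$

*Proof.* Let $(X',Y')$ be an independent copy of $(X,Y)$. Put $Z'=X'-Y'$ and $D=F(X-X')-F(Y-Y')$. Then
$$
F*\mu_t(X)-F*\widehat\mu_t(Y)=\mathbb E[D\mid X,Y],\qquad|D|\le\operatorname{Lip}(F)\,|Z-Z'|.
$$
Since $\|Z-Z'\|^2=2\|Z\|^2-2|\mathbb EZ|^2\le2\|Z\|^2$, this proves (A.2).

Now take $F=\nabla\widehat W$, which is odd. Exchanging the two copies changes the sign of $D$, so
$$
|\mathbb E[Z\cdot D]|=\tfrac12\big|\mathbb E[(Z-Z')\cdot D]\big|\le L_{\widehat W}\|Z\|^2 .
$$
We have
$$
b_t(X)-\widehat b_t(Y)=\big(\nabla\widehat V(X)-\nabla\widehat V(Y)\big)+\mathbb E[D\mid X,Y]+S,
$$
where $S=\big(\nabla V-\nabla\widehat V+(\nabla W-\nabla\widehat W)*\mu_t\big)(X)$ satisfies $\|S\|^2\le\eta(t)$. Take the scalar product with $-2Z$ and then the expectation. The three terms contribute at most $2L_{\widehat V}\|Z\|^2$, $2L_{\widehat W}\|Z\|^2$ and $\|Z\|^2+\eta(t)$. ∎

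*Proof of Proposition 3.1.* Solve $\dot X_t=-b_t(X_t)$ and $\dot Y_t=-\widehat b_t(Y_t)$, starting from an optimal coupling of $\mu_0$ and $\widehat\mu_0$. The fields are bounded and Lipschitz, so the solutions are unique, and (F3) gives $X_t\sim\mu_t$ and $Y_t\sim\widehat\mu_t$. Hence $d_2^2(\mu_t,\widehat\mu_t)\le u(t):=\|X_t-Y_t\|^2$. Lemma A.1 says that $u'\le\Lambda u+\eta$, and (A.1) applies. ∎

### A.2 Proof of Proposition 3.2

The coefficients of (3.2) are bounded and Lipschitz in space. Solve (3.2) and its analogue for $\widehat\mu$ with the same Brownian motion, starting from an optimal coupling. Call the solutions $X_t$ and $Y_t$. Again $d_2^2(\mu_t,\widehat\mu_t)\le u(t):=\|X_t-Y_t\|^2$. Itô's formula and Lemma A.1 give
$$
u'\le\Lambda u+\eta+2\|\Sigma_t\|^2,\qquad\Sigma_t=\sigma(K*\mu_t(X_t))-\widehat\sigma(\widehat K*\widehat\mu_t(Y_t)).
$$
Replace first $\sigma$ by $\widehat\sigma$, then $K$ by $\widehat K$, and apply (A.2) with $F=\widehat K$:
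$$
\|\Sigma_t\|\le\|\sigma-\widehat\sigma\|_\infty+\operatorname{Lip}(\widehat\sigma)\|(K-\widehat K)*\mu_t\|_{L^2(\mu_t)}+\operatorname{Lip}(\widehat\sigma)\operatorname{Lip}(\widehat K)\sqrt{2u}.
$$
The square of this sum is at most three times the sum of the squares. Grönwall's inequality now gives the stated bound. ∎

### A.3 Proof of Proposition 3.4

For a smooth optimal map $\mathsf T$, the following lemma is a weak form of $\nabla\cdot\mathsf T\ge d\,(\rho/\nu\circ\mathsf T)^{1/d}$.

**Lemma A.2.** *Let $\rho,\nu\in\mathcal P^2$ be densities on the open convex set $\Omega$, and let $(X,Y)$ be their optimal coupling. Let $f\in C_c(\overline\Omega)\cap\mathcal W^{1,2}(\Omega)$ be nonnegative, with $\rho$ bounded below by a positive constant on $\{f>0\}$. Then*
$$
\mathbb E\Big[\frac{\nabla f(X)}{\rho(X)}\cdot(Y-X)\Big]\le d\;\mathbb E\Big[\frac{f(X)}{\rho(X)^{1-1/d}}\Big(\rho(X)^{-1/d}-\nu(Y)^{-1/d}\Big)\Big],
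$$
*and both sides are finite. The function $f$ need not vanish on $\partial\Omega$.*

*Proof.* Since $\nabla f=0$ almost everywhere on $\{f=0\}$, we have $\nabla f/\rho\in L^2(\rho)$.

**Step 1: Transport from a grid.** Partition $\mathbb R^d$ into the cubes $Q$ of a grid of side $h$, and discard those of zero $\rho$-mass. By continuity, $f=0$ on $\overline Q\cap\Omega$ if $Q$ is discarded. Let $\rho_h$ be the measure that places the $\rho$-mass of each cube at its centre.

Take an optimal coupling $(C_h,Y_h)$ of $\rho_h$ and $\nu$. Given this pair, draw $X_h$ from $\rho$ conditioned on the cube with centre $C_h$. Then $(X_h,Y_h)$ is a coupling of $\rho$ and $\nu$, whose components are independent conditionally on $\{X_h\in Q\}$.

Consider the law of $Y_h$ given $\{X_h\in Q\}$. Let $y_Q$ be its mean, which lies in $\overline\Omega$ by convexity. Let $B_Q=\prod_i[l_Q^i,r_Q^i]$ be the smallest closed box, possibly unbounded, that contains its support. For neighbouring cubes $Q$ and $Q'=Q+he_i$, fact (F1) applied to $(C_h,Y_h)$ gives $r_Q^i\le l_{Q'}^i$. Therefore
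$$
y_{Q'}^i-y_Q^i\ \ge\ (r_Q^i-y_Q^i)+(y_{Q'}^i-l_{Q'}^i), \tag{A.3}
$$
and both brackets are finite and nonnegative.

**Step 2: The divergence theorem.** Conditional independence and the divergence theorem on the convex sets $Q\cap\Omega$ give
$$
\begin{aligned}
I_h:=\mathbb E\Big[\frac{\nabla f(X_h)}{\rho(X_h)}\cdot(Y_h-X_h)\Big]&=\sum_Q\int_{Q\cap\Omega}\nabla f\cdot(y_Q-x)\,\mathrm dx\\
&=d\int_\Omega f\,\mathrm dx+\sum_Q\int_{\partial(Q\cap\Omega)}f\,(y_Q-x)\cdot n\,\mathrm dS .
\end{aligned}
$$
Here $n$ is the outer normal, and only finitely many terms are nonzero. On $\partial\Omega$ we have $(y_Q-x)\cdot n\le0$, because $\Omega$ is convex. Inside $\Omega$, a face shared with a discarded cube contributes nothing.

Put $f_Q=\min_{\overline Q}f$ if $\overline Q\subset\Omega$, and $f_Q=0$ otherwise. By (A.3), the face $A$ shared by $Q$ and $Q'=Q+he_i$ contributes
$$
-(y_{Q'}^i-y_Q^i)\int_{A\cap\Omega}f\,\mathrm dS\ \le\ -h^{d-1}\Big[f_Q\,(r_Q^i-y_Q^i)+f_{Q'}\,(y_{Q'}^i-l_{Q'}^i)\Big].
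$$
If $f_Q>0$, none of the $2d$ neighbours of $Q$ was discarded. Summing over the faces, we obtain
$$
I_h\le d\int_\Omega f\,\mathrm dx-\sum_{Q:\,f_Q>0}f_Q\;h^{d-1}\sum_{i=1}^d(r_Q^i-l_Q^i). \tag{A.4}
$$

**Step 3: The sides of a box.** Since $X_h\sim\rho$ and $Y_h\sim\nu$,
$$
\mathbb E\frac{\mathbf 1_Q(X_h)}{\rho(X_h)}\le|Q|,\qquad\mathbb E\frac{\mathbf 1_{B_Q}(Y_h)}{\nu(Y_h)}\le|B_Q| .
$$
Also, $Y_h\in B_Q$ almost surely on $\{X_h\in Q\}$. The arithmetic–geometric mean inequality and Hölder's inequality yield
$$
h^{d-1}\sum_{i=1}^d(r_Q^i-l_Q^i)\ \ge\ d\,|Q|^{1-1/d}|B_Q|^{1/d}\ \ge\ d\;\mathbb E\Big[\frac{\mathbf 1_Q(X_h)}{\rho(X_h)^{1-1/d}\,\nu(Y_h)^{1/d}}\Big].
$$
Let $f_h=\sum_Qf_Q\mathbf 1_Q$. Inserting this bound in (A.4) gives, for every $k>0$,
$$
I_h\le d\int_\Omega f\,\mathrm dx-d\;\mathbb E\Big[\frac{f_h(X_h)}{\rho(X_h)^{1-1/d}}\,\min\big\{k,\nu(Y_h)^{-1/d}\big\}\Big]. \tag{A.5}
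$$

**Step 4: The limit.** Every point is within $\sqrt d\,h/2$ of the centre of its cube, so $\|X_h-Y_h\|\le d_2(\rho,\nu)+\sqrt d\,h$. The laws of $(X_h,Y_h)$ have fixed marginals and are therefore tight. Every limit point as $h\to0$ is an optimal coupling, so $(X_h,Y_h)\to(X,Y)$ in law by (F2). It follows that
$$
\mathbb E[\alpha(X_h)\beta(Y_h)]\to\mathbb E[\alpha(X)\beta(Y)]\qquad\text{for all }\alpha\in L^2(\rho),\ \beta\in L^2(\nu).
$$
Indeed, this holds for bounded continuous $\alpha$ and $\beta$, which are dense, and all these expectations are bounded by $\|\alpha\|_{L^2(\rho)}\|\beta\|_{L^2(\nu)}$.

Moreover, $f_h\rho^{1/d-1}\to f\rho^{1/d-1}$ pointwise and boundedly in $\Omega$, hence in $L^2(\rho)$. We may thus let $h\to0$ in (A.5), and then $k\to\infty$ by monotone convergence. Since $\int_\Omega f\,\mathrm dx=\mathbb E[f(X)/\rho(X)]$, the result is the stated inequality. Its left side is finite and its right side is at most $d\int_\Omega f\,\mathrm dx$, so both are finite. ∎

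**Lemma A.3.** *Inequality (1.2) holds for any two regular densities $\rho,\nu$ on $\Omega$.*

*Proof.* For $\varepsilon>0$, put $P(z)=(\kappa z^m-\varepsilon)_+$. Because $m\ge1-1/d$, the function
$$
g(z)=\frac{P(z)}{z^{1-1/d}}=\big(\kappa z^{m-1+1/d}-\varepsilon z^{-(1-1/d)}\big)_+
$$
is nondecreasing on $(0,\infty)$.

The function $f=P(\rho)$ is continuous with compact support in $\overline\Omega$, and $\rho>(\varepsilon/\kappa)^{1/m}$ on $\{f>0\}$. Its gradient is $\rho\,\xi_\varepsilon$, where $\xi_\varepsilon=\mathbf 1_{\{\kappa\rho^m>\varepsilon\}}\nabla H'(\rho)$. This gradient lies in $L^2(\Omega)$ since $\rho$ is bounded. Hence Lemma A.2 applies to $f$.

Define $\zeta_\varepsilon$ from $\nu$ in the same way, and apply Lemma A.2 also to $P(\nu)$ and the coupling $(Y,X)$. Adding the two inequalities gives
$$
\mathbb E\big[(\xi_\varepsilon(X)-\zeta_\varepsilon(Y))\cdot(Y-X)\big]\le d\;\mathbb E\Big[\big(g(\rho(X))-g(\nu(Y))\big)\big(\rho(X)^{-1/d}-\nu(Y)^{-1/d}\big)\Big].
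$$
The right side is nonpositive, since $g$ is nondecreasing and $z^{-1/d}$ is decreasing. Let $\varepsilon\to0$ and use dominated convergence on the left. ∎

*Proof of Proposition 3.4.* Let $X_t\sim\rho_t$ and $Y_t\sim\widehat\rho_t$ be the processes given by (F3) for the velocities $v$ and $\widehat v$. We have $\int_0^T\|v_t(X_t)\|^2\,\mathrm dt<\infty$. So $t\mapsto X_t$ is absolutely continuous in $L^2$, with derivative $v_t(X_t)$ at almost every $t$, and likewise for $Y$. By the triangle inequality for $d_2$, the function $u(t)=d_2^2(\rho_t,\widehat\rho_t)$ is absolutely continuous.

Fix $t\in(0,T)$ at which $X$, $Y$ and $u$ are differentiable and $\rho_t,\widehat\rho_t$ are regular. These properties do not depend on how the two processes are coupled. We may therefore draw $(X_t,Y_t)$ optimally, and then draw each path conditionally on its position at time $t$.

The function $s\mapsto\|X_s-Y_s\|^2-u(s)$ is then nonnegative and vanishes at $s=t$, so its derivative there is zero. With $Z=X_t-Y_t$, this reads
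$$
u'(t)=-2\,\mathbb E\big[Z\cdot\big(\nabla H'(\rho_t)(X_t)-\nabla H'(\widehat\rho_t)(Y_t)\big)\big]-2\,\mathbb E\big[Z\cdot\big(b_t(X_t)-\widehat b_t(Y_t)\big)\big].
$$
The first term is nonpositive by Lemma A.3, and the second is at most $\Lambda u(t)+\eta(t)$ by Lemma A.1. This holds for almost every $t$, so (A.1) and (2.1) complete the proof. ∎
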